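# Stochastic Fictitious Play Converges in Symmetric Strictly Supermodular Games for Every Nondegenerate Shock Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic fictitious play in symmetric, strictly supermodular two-player games with any finite number of linearly ordered strategies. Payoff shocks have a fixed law and are independent across players and periods. Our only assumption on this law is that no two strategies' shocks differ by a constant, so it may have atoms, gaps, or bounded support. We prove that with probability one, beliefs converge to a single equilibrium of the perturbed game, and that the limit is not a linearly unstable rest point. An example shows that this generality is not possible in asymmetric games.

## 1. Introduction

In stochastic fictitious play, introduced by Fudenberg and Kreps (1993), players respond optimally to the time average of past play after their payoffs are disturbed in the manner of Harsanyi (1973). Early convergence results, due to these authors, Kaniovski and Young (1995), and Benaïm and Hirsch (1999), concern games with two strategies per player. Hofbauer and Sandholm (2001, 2002) went beyond this case, treating zero sum games, games with an interior ESS, potential games, and supermodular games.

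Their theorem is least complete for supermodular games. Hofbauer and Sandholm (2001, Theorem 4.1(*iii*)) assume that shocks have a bounded, strictly positive density with a bounded derivative. They prove that beliefs converge to a rest point which is not linearly unstable, provided that the symmetric game has at most three strategies. In larger games they cannot exclude limit sets lying in certain invariant hypersurfaces.

The strongest later result we know of is due to Benaïm and Faure (2012), who build on Benaïm (2000) and allow any number of players and strategies. Their mean dynamics must be smooth, cooperative, and irreducible, and their noise uniformly nondegenerate, as happens when shocks have a well-behaved positive density. They show that the limit set is almost surely an ordered arc of rest points which are not linearly unstable. They obtain convergence to a point when the dynamics are real analytic.

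In this paper we work in the symmetric, strictly supermodular setting of Hofbauer and Sandholm's theorem. We obtain its full conclusion for any number of strategies, and we remove the regularity assumptions on the shocks. If the shocks to different strategies are i.i.d., their distribution can be *anything other than a point mass*. Uniform, discrete, and singular distributions are all allowed, and the game need not be generic. The excluded case is classical fictitious play (see Krishna (1992) and Berger (2009)), about which we make no claim. Unlike Benaïm and Faure, we do not cover asymmetric normal form games. Section 5 shows that our theorem is false for them.

The usual method does not apply in this generality. Choice probabilities may jump at some beliefs and be locally constant at others, so the mean dynamics need not define a flow, let alone a strongly monotone one. Play may also be deterministic for long stretches, which deprives the process of the noise needed to leave unstable sets.

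We argue directly with sample paths. We couple the process with a second one whose choices are tilted slightly upward. The two laws are close, so the two paths are unlikely to separate. We then show that the tilted path stays above *delayed copies* of the original path, for longer and longer delays, unless the original path moves downward in a way that can never be undone. These facts leave no room for oscillation.

Several ingredients have precedents. The ordered coordinates are Hofbauer and Sandholm's, and the use of time shifts to show that oscillation is unstable goes back to Hirsch (1985). Lengthening the delay step by step is a form of the sliding method (Berestycki and Nirenberg (1991)), and the gain at each step is related to Birkhoff's (1957) contraction theorem. Comparison with a perturbed process of nearly the same law is used by Tarrès (2004) and Chatterjee (2019). For urns with two colors, convergence under weak regularity assumptions is due to Hill, Lane, and Sudderth (1980).

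Section 2 introduces perturbed best responses, and Section 3 states the theorem. Section 4 derives it from four propositions about sample paths, which are proved in the Appendix. Section 5 considers multipopulation models, and Section 6 concludes.

## 2. The Perturbed Best Response Function

Let $A\in\mathbf R^{n\times n}$, $n\ge2$, be a symmetric game, and let $\Delta$ be the simplex of mixed strategies, with vertices $e_1,\dots,e_n$. Vector inequalities are coordinatewise, $y^+$ and $y^-$ are the positive and negative parts of $y$, and $|y|=\sum_i|y_i|$.

### 2.1 Payoff Shocks

A player with belief $z$ draws a shock vector $b\in\mathbf R^n$ and chooses a strategy maximizing $(Az)_i+b_i$. Ties are broken by a fixed rule, which may be randomized and may depend on $z$ and $b$. We write $\tilde B(z)\in\Delta$ for the distribution of the choice, and define it for all $z$ in the affine hull of $\Delta$. Our only assumption on the law of $b$ is:

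**(N)** For $i\ne j$, the difference $b_i-b_j$ is not almost surely constant.

We call $z\in\Delta$ a *perturbed equilibrium* if it is the distribution of some, possibly randomized, selection from $\arg\max_i\,((Az)_i+b_i)$. When ties have probability zero, the perturbed equilibria are exactly the rest points of

$$\text{(P)}\qquad \dot z=\tilde B(z)-z .$$

A rest point $z$ of (P) is *linearly unstable* if $\tilde B$ is $C^1$ near $z$ and $D\tilde B(z)-I$ has an eigenvalue with positive real part on the tangent space of $\Delta$.

### 2.2 Supermodular Games

Let $d=n-1$. The game is *strictly supermodular* if

$$a_{ik}=A_{i+1,k+1}-A_{i,k+1}-A_{i+1,k}+A_{ik}>0\qquad(1\le i,k\le d).$$

Set $\kappa=\min a_{ik}/\max a_{ik}$. We use the coordinates $(Sz)_i=\sum_{j>i}z_j$, $1\le i\le d$, and define $\Phi$ by $\Phi(Sz)=S\tilde B(z)$. The points $Se_j\in\{0,1\}^d$ are called *corners*. Let

$$g(y)=\kappa|y^+|-|y^-|=\sum_k\min\{\kappa y_k,y_k\}.$$

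This function is nondecreasing, superadditive, positively homogeneous, and 1-Lipschitz. It satisfies $g(y)\le\kappa\,\mathbf 1\cdot y$, with equality when $y\ge0$.

Our first result says that $\Phi$ is monotone with respect to a cone wider than the positive orthant. The cone does not depend on the shocks.

**Proposition 2.1:** *If $A$ is strictly supermodular and $g(v'-v)>0$, then $\Phi(v')\ge\Phi(v)$.*

*Proof:* Let $v=Sz$ and $v'=Sz'$. In passing from $z$ to $z'$, the advantage of strategy $i+1$ over strategy $i$ changes by

$$\sum_ka_{ik}(v'-v)_k\ge(\max a_{jk})\,g(v'-v)>0.$$

Hence for each shock, every best response to $z'$ is at least as high as every best response to $z$. ■

## 3. Stochastic Fictitious Play

In each period two players choose pure strategies $Y^1_t,Y^2_t\in\{e_1,\dots,e_n\}$, and beliefs are

$$Z_t=\frac1{2t}\sum_{s=1}^t(Y_s^1+Y_s^2).$$

The initial choices are arbitrary and fixed. Shocks and tie-breaking draws are independent across players and periods. Thus, given the past, $Y^1_{t+1}$ and $Y^2_{t+1}$ are independent with distribution $\tilde B(Z_t)$.

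**Theorem 3.1:** *Suppose that $A$ is strictly supermodular and that the shocks satisfy* (N). *Then with probability one:*

(*i*) *$Z_t$ converges, and its limit is a perturbed equilibrium.*

(*ii*) *The limit is not a linearly unstable rest point of* (P).

If ties have probability zero, then $\tilde B$ is continuous, and the choice probabilities $\tilde B(Z_t)$ converge to the same limit. Part (*ii*) is a conclusion of the type introduced by Pemantle (1990), and concerns only points near which $\tilde B$ is $C^1$.

## 4. Analysis of Sample Paths

We maintain the hypotheses of Theorem 3.1. The letter $C$ denotes constants which may depend on the model, but not on time, on the sample path, or on the parameters $R$ and $h$ introduced below.

### 4.1 Preliminaries

Let $V_t=SZ_{\lfloor t\rfloor}$ for real $t\ge1$. Put $\beta(t)=\Phi(V_t)$ for $t\ge1$ and $\beta(t)=V_1$ for $0\le t<1$. Define

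$$X(t)=\int_0^t\beta(r)\,dr,\qquad x(t)=\frac{X(t)}t,\qquad M(t)=tV_t-X(t).$$

At integer times $M$ is a martingale with bounded increments and $M(1)=0$. Also $|M(t)-M(\lfloor t\rfloor)|\le d$. By Azuma's inequality, almost surely $|M(t)|\le t^{0.51}$ for large $t$. It is therefore enough to prove that $x(t)$ converges. Note that $\dot x=(\beta-x)/t$, so $|\dot x|\le d/t$.

We measure the accumulated randomness of play by

$$Q(t)=\int_1^tq(\beta(r))\,dr,\qquad q(\phi)=\sum_i\phi_i(1-\phi_i).$$

The function $q$ is 1-Lipschitz on $[0,1]^d$ and vanishes at the corners. Assumption (N) is used only to prove the next result.

**Proposition 4.1:** *For each $t\ge1$ there is a corner $c$ with $|X(t)-tc|\le C(1+Q(t))$.*

In particular, if $Q$ is bounded, then $x$ converges to a corner.

### 4.2 The Tilted Process

Let $\varepsilon\in(0,\frac1{10}]$ be a constant, fixed in the proof of Proposition 4.3. For each $R\ge d+2$ we define a process $V'$ with $V'_1=V_1$. In place of $\Phi(V'_t)$, its players use the tail probabilities

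$$\beta'_i(t)=\Phi_i(V'_t)+\lambda_t\Phi_i(V'_t)\big(1-\Phi_i(V'_t)\big),\qquad\lambda_t=\big(R+Q'(\lfloor t\rfloor)\big)^{-1/2-\varepsilon},$$

where $Q'(t)=\int_1^tq(\Phi(V'_r))\,dr$. These are valid tail probabilities, because $s\mapsto s+\lambda s(1-s)$ is an increasing map of $[0,1]$ onto itself when $\lambda\le1$.

We realize $V$ and all of the processes $V'$ using the same independent uniform variables $u^\alpha_t$ on $(0,1)$. In period $t+1$, player $\alpha$ chooses a strategy above $i$ exactly when $u^\alpha_{t+1}\le\beta_i(t)$, or in the tilted process when $u^\alpha_{t+1}\le\beta'_i(t)$. Define $X'$, $x'$, and $M'$ from $\beta'$ and $V'$ as before, and let $W=X'-X$.

**Proposition 4.2:** (*i*) *$V'\ge V$ and $\beta'\ge\beta$, so $W$ is nondecreasing.*

(*ii*) *The total variation distance between the laws of the paths $V$ and $V'$ is at most $CR^{-\varepsilon}$.*

(*iii*) *If $Q(t)\ge R$, then $|W(t)|\ge\frac13Q(t)^{1/2-\varepsilon}$.*

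(*iv*) *There is an event $G_R$ with $\mathbb P(G_R)\ge1-C/R$ on which, for all $1\le r\le t$,*

$$|M(t)-M(r)|\le C\log(R+Q(t))\big(1+\sqrt{Q(t)-Q(r)}\big),\tag{1}$$

$$|M'(t)-M(t)|\le C\log(R+|W(t)|)\big(1+\sqrt{|W(t)|}\big).\tag{2}$$

### 4.3 Delayed Copies

For $h\ge0$, the copy of $X$ with delay $h$ is

$$X_h(t)=t\,x(e^{-h}t)=\int_0^t\beta(e^{-h}r)\,dr.$$

We compare it with the original and tilted paths by means of

$$D_h=X_h-X,\qquad U_h=X'-X_h,\qquad\text{so that } D_h+U_h=W.$$

Define $H^*$ by $e^{H^*/4}=4/\kappa$. For $0<h\le H^*$, we say that there is a *descent at time $T$ with delay $h$* if $g(D_h(T))>T^{0.55}$. This means that beliefs have recently fallen, in the order of Proposition 2.1, by more than noise can explain.

The main step of our analysis shows that in the absence of a descent, the tilted path nearly dominates the delayed copies.

**Proposition 4.3:** *For a suitable $\varepsilon$ depending only on $\kappa$, and for all large $R$, the following holds on $G_R$. If $Q(T^{3\varepsilon})\ge R$ and $0<\bar H\le H^*$, then either*

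(*a*) *there is a descent at $T$ with some delay $h\le\bar H$, or*

(*b*) *$|U_h(T)^-|\le T^{0.6}$ for all $h\le\bar H$.*

The next result shows that descents are irreversible. Let $\bar x$ be the coordinatewise limit superior of $x(t)$.

**Proposition 4.4:** *The following holds almost surely. Suppose there are descents at times $T_k\to\infty$ with delays $h_k$, and that the diameter of $x([e^{-h_k}T_k,T_k])$ tends to zero. Then $x(T_k)\to\bar x$.*

### 4.4 The Proof of Theorem 3.1

We prove convergence separately on two complementary events.

**Case 1: $Q(t)\ge t^{2/3}$ for all large $t$.** For $T\in[2^k,2^{k+1}]$, use the tilted process with $R=R_k=2^{2\varepsilon k}$. Then $Q(T^{3\varepsilon})\ge R_k$ for large $k$. At integer times, Proposition 4.2 gives

$$\mathbb E|W(t)|=t\,\mathbb E[\mathbf 1\cdot(V'_t-V_t)]\le CtR^{-\varepsilon}.$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely for all large $k$, the event $G_{R_k}$ occurs and $|W(2^{k+1})|\le2^{(1-\varepsilon^2)k}$.

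Put $a=\varepsilon^2/2$, and apply Proposition 4.3 with $\bar H=T^{-a}$. Since $D_h^+\le W+U_h^-$, each large $T$ either is the time of a descent with delay at most $T^{-a}$, or satisfies

$$x(T)\ge x\big(Te^{-T^{-a}}\big)-2T^{-2a}\mathbf 1.\tag{3}$$

If there are arbitrarily late times of the first kind, then $x(T)\to\bar x$ along them, by Proposition 4.4.

Fix $\delta>0$, and let $T\ge T_*$ with $T_*$ large. Starting from $T$, iterate the map $t\mapsto te^{-t^{-a}}$ until reaching a time of the first kind or a time no later than $T_*$. The errors in (3) sum to at most

$$2\int_{T_*/e}^\infty t^{-1-a}\,dt\le\delta.$$

At the final time, $x$ is within $\delta$ of either $\bar x$ or $x(T_*)$. Since $x(T_*)\le\bar x+\delta\mathbf 1$, it follows that $x(T)\ge x(T_*)-3\delta\mathbf 1$. This holds for all large $T_*$ and all $T\ge T_*$, and $\delta$ is arbitrary. Hence $x$ converges.

**Case 2: $Q(t)<t^{2/3}$ for arbitrarily large $t$.** Consider a path of this kind on which $x$ does not converge. By Proposition 4.1, $Q(t)\to\infty$, and there is a corner $c$ such that $\rho(t)=|x(t)-c|$ satisfies

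$$\liminf t^{1/4}\rho(t)=0,\qquad\limsup t^{1/4}\rho(t)=\infty.$$

Each coordinate of $\beta-c$ has constant sign, so $t\rho(t)=\int_0^t|\beta-c|$ is nondecreasing.

Choose $s_k\to\infty$ with $s_k^{1/4}\rho(s_k)>e^{H^*}$, and let $T_k$ be the first later time at which $t^{1/4}\rho(t)=1$. Write

$$\rho_k=\rho(T_k)=T_k^{-1/4},\qquad y_k=x(e^{-H^*}T_k)-c.$$

The monotonicity of $t\rho(t)$ implies that $s_k<e^{-H^*}T_k$, and that $\rho\le e^{H^*}\rho_k$ on $[e^{-H^*}T_k,T_k]$. The first of these facts gives $|y_k|\ge e^{H^*/4}\rho_k=4\rho_k/\kappa$.

Reversing the order of the strategies preserves our hypotheses, $\kappa$, and $Q$, and exchanges positive and negative parts. Passing to a subsequence, it is therefore enough to rule out, for each corner $c$, the paths on which

$$|y_k^+|\ge2\rho_k/\kappa\quad\text{for all }k.\tag{4}$$

We first identify two traps. There are times $r_k\in[T_k/2,T_k]$ with $|\beta(r_k)-c|\le2\rho_k$, so that $V_{r_k}\to c$ and $\Phi(V_{r_k})\to c$. By Proposition 2.1, $g(v-c)>0$ then implies $\Phi(v)\ge c$. Since $c\in\{0,1\}^d$, the inequality $\Phi(V_t)\ge c$ forces $SY^\alpha_{t+1}\ge c$ for both players, so that $t(V_t-c)$ does not decrease in that period. This argument and its mirror image show that

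$$g(V_s-c)>0\text{ for some }s\ \Longrightarrow\ |(x(t)-c)^-|=O(1/t),\tag{5}$$

$$g(c-V_s)>0\text{ for some }s\ \Longrightarrow\ |(x(t)-c)^+|=O(1/t).\tag{6}$$

Next, only finitely many $T_k$ are descent times. Otherwise Proposition 4.4 gives $\bar x=c$. As $x$ does not converge, it then has a limit point $v\le c$ with $v\ne c$. So (6) applies, contradicting (4).

Let $\mathcal A$ be the event that $g(V_s-c)>0$ for some $s$, and let $\mathcal A'\supset\mathcal A$ be the corresponding event for $V'$. Our path is not in $\mathcal A$. If it were, (4) and (5) would give

$$g(D_{H^*}(T_k))/T_k\ge\kappa|y_k^+|-|y_k^-|-\rho_k\ge\rho_k-O(1/T_k),$$

making every late $T_k$ a descent time.

Now suppose that $R$ is large and that $G_R$ occurs. For large $k$, alternative (*b*) of Proposition 4.3 holds at $T_k$ with $\bar H=H^*$. Together with $x'\ge x$, this gives

$$|(x'(T_k)-c)^+|\ge|y_k^+|-T_k^{-0.4},\qquad|(x'(T_k)-c)^-|\le\rho_k.$$

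By (1) and (2), $|V'_{T_k}-x'(T_k)|=O(T_k^{-0.4})$. Hence $g(V'_{T_k}-c)\ge T_k^{-1/4}-O(T_k^{-0.4})>0$, and $\mathcal A'$ occurs.

Up to a null set, the paths in question therefore lie in $G_R^c\cup(\mathcal A'\setminus\mathcal A)$. By Proposition 4.2, this event has probability at most $C/R+CR^{-\varepsilon}$. Letting $R\to\infty$ completes the proof of convergence.

**The limit is an equilibrium.** Let $Z_t\to z^*$, and let $\mu_t$ be the joint law of the shock and the choice of a player with belief $Z_t$. The first marginals all coincide, so the time averages of the $\mu_t$ have a weak limit point $\mu$. Its first marginal is the law of $b$, and its second is $z^*$ because $x(t)\to Sz^*$.

The continuous function $\max_j((Az^*)_j+b_j)-(Az^*)_i-b_i$ of $(b,i)$ lies $\mu_t$-almost surely in $[0,C|Z_t-z^*|]$. It therefore vanishes $\mu$-almost surely. This proves part (*i*).

**The limit is not linearly unstable.** Let $v^*$ be a linearly unstable rest point, written in the coordinates $S$, and let $J=D\Phi(v^*)$. The point $v^*$ is not a corner, since otherwise each $\Phi_i$ would attain an extremum there and $J$ would vanish.

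By Proposition 2.1, $Jy\ge0$ whenever $g(y)\ge0$. Thus $J\ge0$ and $J_{ik}\ge\kappa J_{il}$ for all $i,k,l$. The spectral radius of $J$ exceeds 1. By the Perron–Frobenius theorem it has a nonnegative left eigenvector $\ell$, and the inequalities above make $\ell$ strictly positive. So there are $r>1$ and a ball $O$ of radius $2\delta$ about $v^*$, containing no corner, such that

$$\ell\cdot(\Phi(v')-\Phi(v))\ge r\,\ell\cdot(v'-v)\qquad\text{for all }v\le v'\text{ in }O.$$

Suppose that $|\lim V_t-v^*|<\delta$ and that $G_R$ occurs. Then $Q\to\infty$, so $|W|\to\infty$ and $|M'-M|=o(|W|)$. If $V'$ eventually remained in $O$, we would have

$$\ell\cdot\dot W\ge(r-o(1))\,\ell\cdot W/t,$$

which is incompatible with $|W(t)|\le dt$. Hence $\limsup\mathbf 1\cdot V'_t\ge\limsup\mathbf 1\cdot V_t+\delta$.

The difference of these two limits superior is always nonnegative, and its mean is at most $CR^{-\varepsilon}$. Therefore

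$$\mathbb P(|\lim V_t-v^*|<\delta)\le C/R+CR^{-\varepsilon}/\delta$$

for every large $R$, so this probability is zero. Countably many such balls cover the linearly unstable rest points. ■

## 5. Multipopulation Models

The proof of Theorem 3.1(*i*) uses the game only through Proposition 2.1 and the Lipschitz continuity of payoffs. It therefore also covers nonlinear payoffs and several populations, provided that complementarities act within populations as well as between them.

Let there be $p$ populations with finite, linearly ordered strategy sets. Population $\alpha$ has a $C^1$ payoff vector $F^\alpha(v)$, where $v=(Sz^1,\dots,Sz^p)$. In each period, two players from each population respond to the time averages of play, using independent shocks.

**Theorem 5.1:** *Suppose that each population's shocks satisfy* (N), *and that each difference $F^\alpha_{i+1}-F^\alpha_i$ has strictly positive partial derivatives in all coordinates of $v$, including those of population $\alpha$. Then beliefs converge almost surely to a perturbed equilibrium.*

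*Proof:* Let $\kappa$ be the ratio of the least to the greatest value of these derivatives on the state space. Proposition 2.1 holds by the mean value theorem. Let $d$ be the dimension of $v$, and let the corners be the pure strategy profiles. In the proof of Proposition 4.1, use a population in which the two corners differ. In the proof of Proposition 4.2, sum the relative entropies over populations. The rest is unchanged. ■

In an asymmetric normal form game, a player's payoffs do not depend on her own past play. The conclusion can then fail, even though payoffs have strictly increasing differences.

**Example 5.2:** Two players each have strategies 1 and 2, and each responds to the other's time average. Strategy 1 always pays 0. Against strategies 1 and 2 respectively, strategy 2 pays $\frac14$ and $\frac34$ to the first player, and $-\frac34$ and $\frac14$ to the second. All shocks are independent and uniform on $\{0,1\}$, and ties go to strategy 1.

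Whatever her beliefs, the first player chooses strategy 2 with probability $\frac34$. The second does so with probability $\frac34$ if the first player's frequency of strategy 2 exceeds $\frac34$, and with probability $\frac14$ otherwise. The second player's frequency is therefore $\frac14+\frac12\pi_t+o(1)$, where $\pi_t$ is the fraction of periods in which a centered random walk has been positive.

If $\pi_t$ converged with positive probability, the Hewitt–Savage law would make it converge almost surely to a constant. But $\pi_t$ converges in distribution to the arcsine law (Erdős and Kac (1947)). So with probability one, beliefs do not converge.

## 6. Conclusion

In symmetric, strictly supermodular games, the convergence of stochastic fictitious play requires nothing of the shocks beyond (N). For asymmetric games, Example 5.2 shows that some further restriction is needed. The example relies on atoms, and we have not determined whether it is enough to assume that ties have probability zero.

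## Appendix

**The Proof of Proposition 4.1**

We claim that there is a $\delta\in(0,\frac12)$ with the following property: if $\Phi(v)$ and $\Phi(v')$ are within $\delta$ of distinct corners $Se_i$ and $Se_j$, then $|v-v'|>\delta$.

Write $v=Sz$ and $v'=Sz'$. With probability at least $1-2\delta$, the same shock makes $i$ optimal at $z$ and $j$ optimal at $z'$. In that case

$$(Az)_j-(Az)_i\le b_i-b_j\le(Az')_j-(Az')_i .$$

This interval has length at most $C|v-v'|$. If the claim failed for every $\delta$, some difference $b_i-b_j$ would be almost surely constant, contrary to (N).

Say that period $r\ge1$ has *type $c$* if $|\beta(r)-c|\le\delta$ for the corner $c$, and is *mixed* if it has no type. Rounding coordinates shows that $\beta(r)$ is within $2q(\beta(r))$ of the nearest corner. Hence $q(\beta(r))\ge\delta/2$ in mixed periods.

Given $t$, let $c$ be the type of the last unmixed period up to $t$, or any corner if there is none. Let $r$ be the last period up to $t$ with a type other than $c$, and let $r=0$ if there is none. On $[r+1,t]$ we have $|\beta-c|\le(2d/\delta)q(\beta)$, so

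$$|X(t)-tc|\le d(r+1)+(2d/\delta)Q(t).$$

If $r\ge1$, let $r'\le t$ be the next unmixed period. Then $\delta<|V_{r'}-V_r|\le d(r'-r)/r$, and all periods between $r$ and $r'$ are mixed. Thus $Q(t)\ge\frac\delta2(\delta r/d-1)$, and so $r\le C(1+Q(t))$. ■

**The Proof of Proposition 4.2**

(*i*) If $V'_t\ge V_t$, then either $V'_t=V_t$ or $g(V'_t-V_t)>0$. In both cases $\beta'(t)\ge\Phi(V'_t)\ge\beta(t)$, and the coupling gives $V'_{t+1}\ge V_{t+1}$.

(*ii*) Let $\phi=\Phi(V'_t)$, with $\phi_0=1$ and $\phi_n=0$, and let $p_j=\phi_{j-1}-\phi_j$. The tilt multiplies $p_j$ by $1+\lambda_t(1-\phi_{j-1}-\phi_j)$, and $|1-\phi_{j-1}-\phi_j|\le1-p_j$. The relative entropy of one tilted choice is at most its $\chi^2$ divergence, and hence at most

$$\lambda_t^2\sum_jp_j(1-p_j)\le2\lambda_t^2q(\phi).$$

The last inequality holds because two independent draws from $p$ differ only if they fall on opposite sides of some threshold. Since $q\le d\le R$, on every path

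$$\sum_t\lambda_t^2\,q(\Phi(V'_t))\le4\int_0^\infty(R+s)^{-1-2\varepsilon}ds\le CR^{-2\varepsilon}.$$

The chain rule for relative entropy and Pinsker's inequality give the result.

(*iii*) Since $q$ is 1-Lipschitz and $\lambda_t\le1$,

$$|\dot W|=|\Phi(V')-\Phi(V)|+\lambda_t\,q(\Phi(V'))\ge\lambda_t\,q(\Phi(V)),$$

and also $Q'\le Q+|W|$. Hence $|W|\ge Q\,(R+Q+|W|)^{-1/2-\varepsilon}$. If $Q\ge R$, then either $|W|\ge Q$ or $|W|\ge Q\,(3Q)^{-1/2-\varepsilon}$.

(*iv*) We use Freedman's (1975) inequality. For a martingale which starts at zero and has increments bounded by 1, the probability of reaching $\theta$ while the sum of conditional variances is at most $l$ does not exceed $\exp(-\theta^2/(2\theta+2l))$.

Let $N$ be a martingale with increments bounded by 1. Let $\Theta$ be a predictable process with $\Theta_1=0$ whose increments dominate the conditional variances of $N$. For integers $k\ge0$ and $l\ge1$, apply the inequality to $\pm N$ from the time $\sigma_k=\min\{t:\Theta_t\ge k\}$, with $\theta=16\sqrt l\log(R+k+l)$. The resulting probabilities are at most $2(R+k+l)^{-4}$, and they sum to at most $C/R$.

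Outside these events, given integers $r\le t$, take $k=\lfloor\Theta_r\rfloor$ and $l=\lfloor\Theta_t\rfloor-k+1$. Comparing both $N_r$ and $N_t$ with $N_{\sigma_k}$ gives

$$|N_t-N_r|\le C\log(R+\Theta_t)\big(1+\sqrt{\Theta_t-\Theta_r}\big).$$

Apply this to the coordinates of $M$ with $\Theta=Q$, and to those of $M'-M$ with $\Theta=|W|$. The second choice is legitimate because each increment of $t(V'_t-V_t)_i$ lies in $[0,1]$ and has conditional mean $\beta_i'-\beta_i$. Passing to real times changes only the constants. ■

**The Proof of Proposition 4.3**

We work on $G_R$, and fix $T$ with $Q(T^{3\varepsilon})\ge R$. Set

$$t_0=T^{3\varepsilon},\qquad H_0=T^{-3\varepsilon},\qquad\Gamma=T^{0.55}.$$

As $t_0\ge R/d$, taking $R$ large makes $T$ large. In particular, we may assume that $t_0\ge e^{H^*}$ and $dt_0\le\Gamma$.

For $t\in[t_0,T]$ and $h\le H^*$, let

$$\mathcal E_h(t)=|e^hM(e^{-h}t)-M(t)|+|M'(t)-M(t)|.$$

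The vectors $t(V_{e^{-h}t}-V_t)$ and $t(V'_t-V_{e^{-h}t})$ are within $\mathcal E_h(t)$ of $D_h(t)$ and $U_h(t)$, respectively. Proposition 2.1 therefore yields

$$g(D_h(t))>\mathcal E_h(t)\ \Longrightarrow\ \beta(e^{-h}t)\ge\beta(t),\tag{7}$$

$$g(U_h(t))>\mathcal E_h(t)\ \Longrightarrow\ \beta'(t)\ge\beta(e^{-h}t).\tag{8}$$

The conclusions say that $\dot D_h(t)\ge0$ and $\dot U_h(t)\ge0$, respectively.

**Lemma 1:** *Let $R$ be large and $t\in[t_0,T]$. Then $\mathcal E_h(t)\le\Gamma$ for $h\le H^*$. If $h\le H_0$, then also $\mathcal E_h(t)\le\frac{\kappa^2}{20}(|U_h(t)|+|D_h(t)|)$.*

*Proof:* By (1) and (2), $\mathcal E_h(t)\le C\sqrt T\log T$, which gives the first claim.

For the second, take $c$ from Proposition 4.1 and let $\zeta(r)=X(r)-rc$. We have $q(\beta)\le|\beta-c|$, and each coordinate of $\beta-c$ has constant sign. Moreover, $\zeta(e^{-h}t)=e^{-h}(\zeta(t)+D_h(t))$. Hence

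$$Q(t)-Q(e^{-h}t)\le|\zeta(t)-\zeta(e^{-h}t)|\le Ch(1+Q(t))+|D_h(t)|.$$

Suppress the argument $t$, and let $L=\log(2Q)$. Since $Q\ge R$, (1) gives

$$|e^hM(e^{-h}t)-M(t)|\le CL\big(1+\sqrt{hQ}+\sqrt{|D_h|}\big).$$

Now use $|W|\ge\frac13Q^{1/2-\varepsilon}$ and $Q\le dT$. We obtain

$$L\sqrt{hQ}\le CT^{-\varepsilon/2}(\log T)\,|W|,\qquad L\big(1+\sqrt{|D_h|}\big)\le L+\frac{L}{\sqrt{|W|}}\big(|W|+|D_h|\big).$$

As $R\to\infty$, $L/\sqrt{|W|}\to0$ uniformly, and the right side of (2) is uniformly $o(|W|)$. Thus $\mathcal E_h=o(|W|+|D_h|)$, and $|W|\le|U_h|+|D_h|$. ❑

Before time $t_0$, both $|D_h|$ and $|U_h|$ are at most $\Gamma$. So (7), (8), and Lemma 1 give a persistence property for $h\le H^*$:

> Once $g(D_h)$ or $g(U_h)$ exceeds $\Gamma$, the corresponding vector is nondecreasing until time $T$.

The next lemma handles very short delays.

**Lemma 2:** *If $R$ is large and $h\le H_0$, then $\min\{|U_h^-|,|D_h^-|\}\le3\Gamma/\kappa$ throughout $[0,T]$.*

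*Proof:* Only times in $[t_0,T]$ need attention. Drop the subscript $h$, and let

$$\Sigma=|U|+|D|,\qquad m=\min\{\kappa^2\Sigma/20,\ \Gamma\}.$$

The function $m$ is continuous and positive, and is at least $\mathcal E_h$ by Lemma 1. Call $t$ a *$U$-time* if $|D(t)|\le3m(t)/\kappa$, and a *$D$-time* if $|U(t)|\le3m(t)/\kappa$. These times form disjoint compact sets. Since $|D(t_0)|\le dht_0\le d$, while $\Sigma(t_0)\ge|W(t_0)|$ is large, $t_0$ is a $U$-time.

At a $U$-time $s$ we have $|D|\le0.15\kappa\Sigma$ and $|W|\ge0.7\Sigma$. Therefore

$$g(U)\ge\kappa|W|-|D|\ge0.55\kappa\Sigma>\max\{|D|,m\}.$$

By (8), $U$ is nondecreasing until the first later time $s'$ at which $g(U)=m$, or until $T$ if there is no such time. On this interval,

$$|U^-|\le|U(s)^-|\le|D(s)|\le3\Gamma/\kappa.$$

If $s'$ exists, then

$$|U(s')^-|\le|D(s)|\le g(U(s))\le g(U(s'))=m(s').$$

It follows that $|U(s')^+|\le2m(s')/\kappa$, so $s'$ is a $D$-time.

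The same argument applies from a $D$-time, with the roles of $U$ and $D$ exchanged and (7) in place of (8). The two sets of times are a positive distance apart, so finitely many such intervals cover $[t_0,T]$. ❑

From now on, suppose that alternative (*a*) fails. By persistence,

$$g(D_h(t))\le\Gamma\qquad\text{for all }h\le\bar H\text{ and }t\le T.\tag{9}$$

For $H\le\bar H$, define

$$K(H)=\max\Big\{\Gamma,\ \sup_{h\le H,\ t\le T}|U_h(t)^-|\Big\}.$$

If $|D_h^-|\le3\Gamma/\kappa$, then (9) gives $|U_h^-|\le|D_h^+|\le4\Gamma/\kappa^2$. So Lemma 2 implies that

$$K(\min\{H_0,\bar H\})\le4\Gamma/\kappa^2.\tag{10}$$

We now show that the delay can be lengthened by a fixed proportion at the cost of a fixed factor.

**Lemma 3:** *There are $\eta\in(0,1)$ and $C_1>1$, depending only on $\kappa$, such that $K(H+u)\le C_1K(H)$ whenever $0<u\le\eta H$ and $H+u\le\bar H$.*

*Proof:* Let $\gamma=\frac12\kappa^2e^{-H^*}$ and $\eta=\frac15\gamma e^{-2H^*}$, and write $K=K(H)$. It is enough to bound $|U_{H+u}^-|$ on $[0,T]$ for each admissible $u$.

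For $h\le H$, (9) gives $\Gamma\ge g(W-U_h)\ge\kappa|W|-|U_h^+|$. Hence on $[0,T]$,

$$g(U_h)\ge\kappa^2|W|-2K,\qquad|D_h^+|\le|W|+K\qquad(h\le H).\tag{11}$$

We also have the identity

$$U_{H+u}(t)=U_H(t)-e^HD_u(e^{-H}t).\tag{12}$$

Let $t^*$ be the largest time in $[0,T]$ such that $g(U_{H+u})\le\Gamma$ on $[0,t^*]$. By (11) and (12),

$$|U_{H+u}^-|\le K+e^{H^*}(|W(t^*)|+K)$$

on $[0,t^*]$. By persistence, the same bound holds on $[t^*,T]$. It remains to bound $|W(t^*)|$ by a multiple of $K$.

We may assume that $|W(t_1)|=6K/\kappa^2$ for some $t_1<t^*$, since otherwise we are done. Then $t_1>t_0$. For $t\in[t_1,t^*]$, (11) and (12) give

$$K\ge g(U_{H+u}(t))\ge\kappa^2|W(t)|-2K-e^H|D_u(e^{-H}t)^+|,$$

and therefore

$$|D_u(e^{-H}t)^+|\ge\gamma|W(t)|.\tag{13}$$

We claim that $t^*<e^{3H}t_1$. Suppose not, and put $w=|W(e^{2H}t_1)|$, so that $w\ge6K$. We estimate the downward variation of $x$ on $I=[t_1,e^{2H}t_1]$ in two ways.

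For $t\in I$ and $h\le H$, (11) gives $g(U_h(t))\ge4K>\Gamma$. By (8), $\beta'(t)$ dominates every value of $\beta$ on $[e^{-H}t,t]$, and so dominates their average:

$$\beta'(t)\ge\frac{X(t)-X(e^{-H}t)}{t(1-e^{-H})}=x(t)-\frac{D_H(t)}{t(e^H-1)}.$$

Thus $(x-\beta)^+\le\dot W+D_H^+/(Ht)$ on $I$. Since $\dot x=(\beta-x)/t$, (11) implies that

$$\int_I|\dot x^-|\,dt\le\frac w{t_1}+\frac{w+K}H\int_I\frac{dt}{t^2}\le\frac{w+2(w+K)}{t_1}\le\frac{4w}{t_1}.\tag{14}$$

On the other hand, let $r_j=e^{2H-ju}t_1$ for integers $0\le j\le H/u$. The intervals $[e^{-u}r_j,r_j]$ lie in $I$ and do not overlap, and $e^Hr_j\in[e^{2H}t_1,t^*]$. By (13),

$$\int_{e^{-u}r_j}^{r_j}|\dot x^-|\,dt\ge\frac{|D_u(r_j)^+|}{r_j}\ge\frac{\gamma we^{-2H^*}}{t_1}.$$

There are at least $1/\eta$ of these intervals, so together they contribute at least $5w/t_1$. This contradicts (14) and proves the claim.

Finally, (11) and (13) give $\gamma|W(t)|\le|W(e^{-H}t)|+K$ on $[t_1,t^*]$. Starting from $t^*$, at most three applications of this inequality lead to a time before $t_1$. Hence $|W(t^*)|$ is at most $K$ times a constant depending only on $\kappa$. ❑

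To finish the proof, fix $\varepsilon\in(0,\frac1{10}]$ so that

$$\frac{3\varepsilon\log C_1}{\log(1+\eta)}\le0.04.$$

Starting from (10), we reach $\bar H$ after at most $1+\log(H^*T^{3\varepsilon})/\log(1+\eta)$ applications of Lemma 3. Therefore $K(\bar H)\le CT^{0.04}\,\Gamma\le T^{0.6}$ when $R$ is large. This is alternative (*b*). ■

**The Proof of Proposition 4.4**

Fix a path on which $|M(t)|\le t^{0.51}$ for large $t$. Consider a descent at a large time $T$ with delay $h$. Let $y=x(e^{-h}T)-x(T)$, so that $g(y)>T^{-0.45}$, and let $\omega$ be the diameter of $x([e^{-h}T,T])$.

We compare the future of the path with a periodic repetition of this window. Put $t_j=e^{jh}T$ for $j\ge0$, and define $\pi(t)=e^{-(j+1)h}t$ for $t\in[t_j,t_{j+1})$. Then $\pi(t)\in[e^{-h}T,T)$.

The function $t\,[x(\pi(t))-x(t)]$ equals $Ty$ at time $T$ and jumps by $t_jy$ at each later $t_j$. Between jumps its derivative is $\beta(\pi(t))-\beta(t)$. Hence

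$$x(\pi(t))-x(t)=\nu(t)\,y+\frac1t\int_T^t[\beta(\pi(r))-\beta(r)]\,dr,\qquad\nu(t)=\frac1t\sum_{t_j\le t}t_j\ge e^{-h}.\tag{15}$$

Suppose that the integrand is nonnegative on $[T,s)$, which is vacuously true when $s=T$. For $t\in[s,s+1]$, (15) and the bound on $M$ give

$$g(V_{\pi(t)}-V_t)\ge e^{-H^*}T^{-0.45}-d/T-CT^{-0.49}>0.$$

By Proposition 2.1, the integrand is then nonnegative on $[s,s+1]$ as well. By induction it is always nonnegative, and so $x(t)\le x(\pi(t))-\nu(t)y$ for all $t\ge T$.

The limit points of $\nu(t)$ lie in $[\nu_0,\nu_0+1]$, where $\nu_0=1/(e^h-1)$. Since $|y|\le\omega$, it follows that

$$\bar x_i\le x_i(T)+2\omega-\nu_0y_i\qquad\text{for each }i.$$

Summing over $i$ and using $\mathbf 1\cdot y\ge g(y)/\kappa>0$, we obtain $\mathbf 1\cdot\bar x\le\mathbf 1\cdot x(T)+2d\omega$.

Now apply this bound along the sequence $T_k$. Every limit point $v$ of $x(T_k)$ satisfies $v\le\bar x$ and $\mathbf 1\cdot v\ge\mathbf 1\cdot\bar x$, and so equals $\bar x$. ■
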